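# A Strong Converse and Exact Capacity Regions for Two-Sided Layered Erasure Interference Channels without CSI at Transmitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user layered erasure interference channel with $q$ layers and i.i.d. fading known only at the receivers. We derive an outer bound that is contained in Zhu's bound. Outside it, the probability of correct decoding decays exponentially. For any $q$ and any error probability below one, the bound is the capacity region if each cross link takes at most two values, with arbitrary direct links. The same holds if the two links of one transmitter take values in a common two-element set, with the other transmitter arbitrary, and for all channels with $q\le2$. If just one cross link takes at most two values, the bound is tight to within $1/4$ bit per user. We also disprove Zhu's tightness conjecture. A three-layer example with dependent link levels shows that the new bound is not always tight.

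## I. Introduction

When the gains are fixed and known, the capacity region of the two-user interference channel is known exactly in the linear deterministic model [1], and to within one bit in the Gaussian model [2]. The layered erasure model adds fading that the transmitters cannot track.

Zhu and Guo [3] solved its one-sided version. Vahid *et al.* [4] solved the symmetric single-layer channel under weak and strong interference, and left a gap under moderate interference. Bursty cross links with static direct links are studied in [5]. Zhu [6] gave an outer bound for any number of layers, and conjectured that it is tight whenever no layer has moderate interference. That bound assumes vanishing error probability. An exponential strong converse is known under strong interference [7].

This paper sharpens [6, Theorem 1] in two respects: the region is smaller, and the bound applies at every blocklength and error probability. We then attain the bound on classes of two-sided channels with any number of layers, by coding the private signals across layers with binomial coefficients. The capacity region of the general channel remains open.

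Section II describes the model and Section III states the outer bound. Section IV treats its tightness, Section V proves it, and Section VI concludes.

## II. Model and Notation

Throughout, $k\in\{1,2\}$, $j=3-k$, and logarithms are binary. For $W\in\mathbb F_2^q$, write $W_l$ for its $l$-th layer and $W^l$ for its top $l$ layers; $W^l$ is empty if $l\le0$. Transmitter $k$ sends $X_k\in\mathbb F_2^q$, and receiver $k$ observes
$$Y_k=X_k^{N_{kk}}\oplus X_j^{N_{jk}},$$
where the two vectors are aligned at their last entries.

The state $N=(N_{11},N_{12},N_{21},N_{22})\in\{0,\dots,q\}^4$ is i.i.d. over time. Its four components are independent in [6], but here they may have any joint law. Receiver $k$ knows $(N_{kk},N_{jk})$, and the transmitters know only the law. Boldface denotes a sequence over $n$ time slots, and $[i]$ selects slot $i$.

A code of rates $(R_1,R_2)$ carries independent uniform messages $m_1,m_2$ of $nR_1$ and $nR_2$ bits. Let $P_c$ be the probability that both are decoded correctly. Let $\mathcal C_\epsilon$ be the closure of the set of rates achievable with $\liminf P_c\ge1-\epsilon$, and put $\mathcal C=\mathcal C_0$.

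The *tail* of a random level $S$ is the vector $(\mathsf P(S\ge l))_{l=1}^q$. Tails are ordered entrywise. We write $V_k,T_k,M_k,L_k$ for the tails of $N_{kk}$, $N_{kj}$, $N_{kk}-N_{jk}$ and $N_{kj}-N_{jj}$, respectively.

## III. Main Results

A *profile* is a function $s$ with $s(l)=0$ for $l\le0$ and increments $\theta(l)=s(l)-s(l-1)\in[0,1]$ for $1\le l\le q$. Thus $\mathbb Es(S)=\sum_l\theta(l)\mathsf P(S\ge l)$. A *cut* is a variable $K\in\{0,\dots,q\}$ determined by $N$ and by independent finite randomness. For profiles $s_1,s_2$, put
$$G_k(K)=\mathbb E\big[s_k(N_{kk}-K)+s_j(N_{jk}-K)+K\big]-\mathbb Es_j(N_{jk}),\tag{1}$$
and
$$A_k=\min_KG_k(K),\quad B_k=G_k(N_{kk}),\quad C_k=G_k(N_{jk}),\quad D_k=G_k(\max(N_{kk},N_{jk})).$$
The minimum can be taken state by state, through
$$\rho(a,b)=\min_{\kappa=0,1,\dots}\big[s_1(a-\kappa)+s_2(b-\kappa)+\kappa\big].\tag{2}$$
Since increments are at most one, some $\kappa\le\min(a,b)$ is optimal.

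Let $\mathcal P$ be the set of $(R_1,R_2)\in\mathbb R^2$ for which some pair of profiles satisfies, for $k=1,2$,
$$\begin{aligned}R_k&\le B_k,& R_1+R_2&\le A_k+D_j,\\ R_1+R_2&\le C_1+C_2,&\qquad 2R_k+R_j&\le A_k+D_k+C_j.\end{aligned}\tag{3}$$
Put $\mathcal R^*=\mathcal P\cap\mathbb R_{\ge0}^2$.

**Theorem 1.** *For every $q$ and every law of $N$, a code of length $n$ with $P_c=2^{-\Delta}$ satisfies*
$$(R_1-\delta,R_2-\delta)\in\mathcal P,\qquad \delta=3(q+3)\sqrt{\Delta/n}+2\Delta/n.$$
*Hence $\mathcal C_\epsilon\subseteq\mathcal R^*$ for all $\epsilon<1$, and $P_c$ decays exponentially in $n$ at every rate pair outside $\mathcal R^*$.*

**Remark 1.** The region $\mathcal R^*$ is a polygon, computable by a linear program with $O(q^2)$ variables. The number $s_k(l)$ plays the role of the private entropy in the top $l$ layers of user $k$. A cut charges one bit for each of the lowest $K$ received positions, and charges the remaining positions to the two users separately.

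**Remark 2.** Suppose a helper sees both messages and all states in advance, and broadcasts $b$ bits to the terminals. Fixing the best value of these bits gives an ordinary code with success probability at least $2^{-b}P_c$. So Theorem 1 holds with $\Delta+b$ in place of $\Delta$.

Let $\mathcal R_Z$ be the region of [6, Theorem 1], recalled in Appendix A. Conjecture 1 of [6] asserts that $\mathcal C=\mathcal R_Z$ if no $k,l$ satisfy $V_k(l)>T_k(l)>M_k(l)$.

**Proposition 1.** *Always $\mathcal R^*\subseteq\mathcal R_Z$. For every even $q$, there is a channel with independent links that satisfies the hypothesis of the conjecture, and a point $(R_1,R_2)\in\mathcal R_Z$ such that $(R_1-x,R_2-x)\notin\mathcal R^*$ for all $x<q/168$. The conjecture is therefore false.*

The proof is in Appendix A.

## IV. More Discussion: When the Bound Is Tight

Call layer $l$ of user $k$ *active* if $0<T_k(l)<V_k(l)$. Let $\nu_k$ be the largest value of $N_{kj}$.

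- User $k$ is *flat* if $T_k$ is constant on its active layers. This holds whenever $N_{kj}$ takes at most two values.
- User $k$ is a *block user* if its active layers form a possibly empty interval $(\lambda_k,\nu_k]$, and neither $N_{kk}$ nor $N_{kj}$ takes a value strictly between $\lambda_k$ and $\nu_k$. This holds if these two links take values in a common two-element set, if $N_{kj}$ is constant, or if $T_k\ge V_k$. A block user is flat.

**Theorem 2.** *We have $\mathcal C_\epsilon=\mathcal R^*$ for all $\epsilon\in[0,1)$ in each of the following cases:*

1. *both users are flat;*
2. *one user is a block user, and the other is arbitrary;*
3. *$q\le2$.*

*If at least one user is flat, then $((R_1-\frac14)^+,(R_2-\frac14)^+)\in\mathcal C$ for every $(R_1,R_2)\in\mathcal R^*$.*

Case 1 includes channels with moderate interference on every layer, for every $q$. The converse is Theorem 1. Subsections A–E prove achievability.

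### A. A Code across Layers

Call a profile *simple* if
$$s(l)=\min\{(l-\lambda)^+,\ \sigma+(l-\nu)^+\}$$
for integers $0\le\lambda\le\nu\le q$ and a real $\sigma\in[0,\nu-\lambda]$. If $s_2$ is simple, minimizing its two branches separately in (2) gives
$$\rho(a,b)=\min\{\phi((b-\lambda)^+),\ \sigma+\phi((b-\nu)^+)\},\qquad\phi(c)=s_1(a-c)+c.\tag{4}$$

The next lemma gives a single binary code that works for all relative shifts of the two signals. Binomial matrices serve a related purpose for universally decodable matrices [8].

**Lemma 1.** *Let $s_1,s_2$ be integer-valued profiles, with $s_2$ simple. There are independent $P_1,P_2\in\mathbb F_2^q$ such that $H(P_k^l)=s_k(l)$ and $H(P_1^a\oplus P_2^b)\ge\rho(a,b)$ for all $l,a,b$.*

*Proof.* Let $P_2$ have independent uniform bits on the layers $(\lambda,\lambda+\sigma]\cup(\nu,q]$, and zeros elsewhere. Write $s=s_1$. With independent uniform bits $z_t$, let layer $l$ of $P_1$ be
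$$\sum_{t=1}^{s(l)}\binom{l}{s(l)-t}z_t\pmod2.$$
The first $l$ layers span exactly $z_1,\dots,z_{s(l)}$, so $H(P_1^l)=s(l)$.

We claim that for $0\le e\le g\le a$, the layers $[1,e]\cup(g,a]$ of $P_1$ have rank
$$\min\{s(a),\ s(e)+a-g\}.\tag{5}$$
The rank is clearly at most (5). For the reverse inequality, work modulo $z_1,\dots,z_{s(e)}$, and put $d=s(a)-s(e)$ and $r=\min(d,a-g)$. Identify $z_t$ with $x^{s(a)-t}$ in $\mathbb F_2[x]/(x^d)$. Layer $l$ becomes $x^{s(a)-s(l)}(1+x)^l$.

Divide the layers $a-r<l\le a$ by the unit $(1+x)^{a-r+1}$. Since $s(a)-s(l)\le a-l$, the resulting polynomials have degree at most $r-1<d$. They vanish at $x=1$ to distinct orders, so they are linearly independent. This proves the claim.

It remains to show that $H(P_1^a\oplus P_2^b)$ equals one of the terms in (2). The lowest $(b-\nu)^+$ positions carry fresh bits of $P_2$ and contribute one bit each. Deleting them only shifts $\kappa$, so we may assume $b\le\nu$.

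If no random bit of $P_2$ meets $P_1$, the entropy is the term $\kappa=0$. Otherwise the $s_2(b)$ random bits mask the layers $(e,g]$ of $P_1$, where $e=(a-b+\lambda)^+$ and $g=a-b+\lambda+s_2(b)$. The entropy is then $s_2(b)$ plus (5). This is the smaller of the terms $\kappa=0$ and $\kappa=b-\lambda$. ∎

**Lemma 2.** *Let $(s_1,s_2)$ be an average of pairs to which Lemma 1 applies. Suppose the average of their functions (2) is at least $\rho(a,b)-\eta$, for all $a$ and all values $b$ taken by $N_{21}$ or $N_{22}$. Then $\mathcal C$ contains every nonnegative pair satisfying (3) with $A_k-\eta$ in place of $A_k$.*

*Proof.* We use the Han–Kobayashi theorem in the form of [9]. For inputs $(U_1,X_1)$ and $(U_2,X_2)$ that are independent given $Q$, it states that (3) is achievable with $A_k,B_k,C_k,D_k$ replaced, respectively, by
$$I(X_k;Y_k|U_1,U_2,Q),\quad I(X_k;Y_k|U_j,Q),\quad I(X_k,U_j;Y_k|U_k,Q),\quad I(X_k,U_j;Y_k|Q).$$
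Here each output includes its receiver's state.

Let $Q$ select the integer pair. Take $X_k=U_k\oplus P_k$, with independent uniform $U_k$ and with $P_k$ from Lemma 1. Given the state, $H(Y_k|X_k,U_j,Q)$ averages to $\mathbb Es_j(N_{jk})$. A uniform input makes every position that it covers uniform. Hence the last three informations equal $B_k,C_k,D_k$, and the first is at least $A_k-\eta$. ∎

Next we show that **the profile of a flat user may be taken to be simple**. For fixed cuts, $s_k$ enters each right side of (3) through a sum of terms
$$\mathbb Es_k(S)-\mathbb Es_k(N_{kj})=\sum_l\theta_k(l)\big[\mathsf P(S\ge l)-T_k(l)\big],$$
where $S\le N_{kk}$ or $S\le N_{kj}$. No such term decreases if we set $\theta_k(l)=1$ where $T_k(l)=0$, and $\theta_k(l)=0$ on the other inactive layers.

The active layers of a flat user form an interval, starting at $\lambda_k+1$, say. On it the bracket is nonincreasing. We may therefore move the mass of $\theta_k$ to the top of this interval. The result is simple, with parameters $\lambda_k,\nu_k$ and some $\sigma_k$. If no layer is active, take $\lambda_k=\nu_k$.

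### B. Two Flat Users

Take both profiles simple, and put $c(x,y)=\max(a-x,b-y,0)$. Then
$$\rho(a,b)=\min\{c(\lambda_1,\lambda_2),\ \sigma_1+c(\nu_1,\lambda_2),\ \sigma_2+c(\lambda_1,\nu_2),\ \sigma_1+\sigma_2+c(\nu_1,\nu_2)\}.$$
Since $c(\lambda_1,\lambda_2)=\max\{c(\nu_1,\lambda_2),c(\lambda_1,\nu_2)\}$, one of the two middle terms is redundant. Any two remaining terms differ by an integer plus $\sigma_1$, $\sigma_2$ or $\sigma_1+\sigma_2$.

The lines on which $\sigma_1$, $\sigma_2$ or $\sigma_1+\sigma_2$ is an integer cut the parameter rectangle into triangles with integer vertices. On each triangle, $s_1$, $s_2$ and every $\rho(a,b)$ are affine. So Lemma 2 applies with $\eta=0$.

### C. One Block User

Let user 2 be the block user, with simple profile $(\lambda,\nu,\sigma)$, and put $\ell=\nu-\lambda$. Only $b\le\lambda$ and $b\ge\nu$ occur. In the first case $\rho(a,b)=s_1(a)$. In the second, the two terms of (4) agree on a hyperplane
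$$s_1(x)-s_1(x-\ell)=\ell-\sigma,\qquad -q\le x-\ell\le x\le q.\tag{6}$$
Subdivide the polytope of all $(s_1,\sigma)$ by all the hyperplanes (6), and by those on which $\sigma$ is an integer. On each cell, $s_2$ and the relevant $\rho(a,b)$ are affine. It suffices to show that every vertex is integral.

Given a vertex, form a graph on $\{-q,\dots,q\}$. Join $x-1$ to $x$ by a *short* edge if $s_1(x)-s_1(x-1)\in\{0,1\}$. Join $x-\ell$ to $x$ by a *long* edge if (6) holds.

Suppose $\sigma\notin\mathbb Z$, so that $\ell\ge1$. The map $(x,y)\mapsto x+\ell y$ identifies this graph with a subgraph of the square grid on the cylinder $\mathbb R^2/\mathbb Z(-\ell,1)$. The signed number $J$ of long edges in a simple cycle is its winding number. A simple closed curve on a cylinder winds at most once, so $J\in\{0,\pm1\}$. Summing the differences of $s_1$ around the cycle gives $J\sigma\in\mathbb Z$. Hence $J=0$.

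There is consequently a function $\psi$, with $\psi(0)=0$, that is constant along short edges and increases by one along long edges. The line $(s_1+t\psi,\sigma-t)$, $t\in\mathbb R$, preserves every tight constraint. This is impossible at a vertex.

Thus $\sigma$ is an integer. The graph is also connected, since otherwise $s_1$ could be shifted on a component not containing $0$. So $s_1$ is integer-valued, and Lemma 2 applies with $\eta=0$.

### D. Two Layers

For $q=1$ both users are flat. For $q=2$ every integer-valued profile is simple. Put $x_l=\theta_1(l)$ and $y_l=1-\theta_2(l)$. Two terms of (2) can agree only on the hyperplanes $x_l=y_m$ and $x_1+x_2=y_1+y_2$. These subdivide $[0,1]^4$ into cells on which $\rho$ is affine.

Suppose a vertex has fractional coordinates. Group them into classes linked by tight equations $x_l=y_m$. Only one further equation is available. So there is exactly one class, and its common value has a nonzero coefficient in that equation.

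The class is a singleton or contains coordinates of both kinds, so this coefficient is $\pm1$. The common value is then an integer, a contradiction. Lemma 2 again applies with $\eta=0$.

### E. One Flat User

Let user 2 be flat, with $s_2$ simple. For $t$ uniform on $[0,1)$, replace $s_1$ by $\lfloor s_1+t\rfloor$ and $\sigma$ by $\lceil\sigma-t\rceil$. This gives integer-valued profiles with averages $s_1$ and $s_2$.

Each term of (4) keeps its mean and moves by less than one. Write $\rho(a,b)=m+r$, with $m$ an integer and $0\le r<1$. Each rounded term is at least $m$, and is at least $m+1$ with probability at least $r$. Their minimum therefore has mean at least
$$m+(2r-1)^+\ge\rho(a,b)-\tfrac12.$$

Lemma 2 applies with $\eta=1/2$. Every inequality of (3) containing some $A_k$ has total rate weight at least two, so lowering both rates by $1/4$ suffices. If one rate becomes negative, silence that user and use $R_k\le B_k\le\mathbb EN_{kk}$ for the other. This completes the proof of Theorem 2. ∎

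### F. General Cases

When links may be dependent, Theorem 2 extends neither to three layers nor to three-valued cross links.

**Proposition 2.** *There is a channel with $q=3$, dependent link levels and three-valued cross links for which $\mathcal C\ne\mathcal R^*$.*

The proof is in Appendix B.

## V. Proof of Theorem 1

### A. Preliminary Lemmas

Let $\mathbf W$ be any random sequence of $n$ vectors in $\mathbb F_2^q$. Let $\mathbf S$ be i.i.d. levels with tail $u$, independent of $\mathbf W$. Let $O_i$ collect the levels and the observed prefixes in all slots other than $i$. Define
$$f(u)=\frac1nH(\mathbf W^{\mathbf S}|\mathbf S),\qquad\vartheta_l(u)=\frac1n\sum_iH\big(W_l[i]\,\big|\,W^{l-1}[i],O_i\big).$$
The first lemma is a layered form of the area theorem for erasure channels [10].

**Lemma 3.** *Along the segment from $v$ to $u$, the derivative of $f$ is $\sum_l(u(l)-v(l))\vartheta_l$. Each $\vartheta_l$ is nonincreasing and lies in $[0,1]$. Hence $f$ is nondecreasing, is concave on segments with ordered endpoints, and satisfies*
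$$f(u)-f(v)\le\sum_l[u(l)-v(l)]^+.\tag{7}$$

*Proof.* Give each slot its own tail. By the chain rule, the entropy is affine in the tail of slot $i$, with coefficients $H(W_l[i]|W^{l-1}[i],O_i)$. Summing over the slots gives the derivative.

For ordered tails, generate both levels from a common uniform quantile. The larger level reveals more, so it gives smaller conditional entropies. ∎

The next lemma extends the coupling argument of [3], [6].

**Lemma 4.** *Let $u'\le u$ and $v'\le v\le T$ be tails, and let $\alpha_1,\dots,\alpha_4\ge0$ have sum $w$. Then*
$$\begin{aligned}&\alpha_1f(u)+\alpha_2f(u')+\alpha_3f(v)+\alpha_4f(v')-wf(T)\\&\qquad\le\sum_l\big[\alpha_1u+\alpha_2u'+\alpha_3v+\alpha_4v'-wT\big]^+(l).\end{aligned}$$

*Proof.* Normalize to $w=1$ and put $\alpha=\alpha_1+\alpha_2$. Let $\bar u$ and $\bar v$ be the weighted averages of the two ordered pairs, and put $y=\max(\bar u,\bar v)$. By Lemma 3, the four positive terms total at most
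$$\alpha f(\bar u)+(1-\alpha)f(\bar v)\le\alpha f(y)+(1-\alpha)f(\bar v)\le f(\alpha y+(1-\alpha)\bar v).$$
Now apply (7). Replacing $y$ by $\bar u$ in the resulting positive parts changes nothing, because both versions vanish wherever $\bar u(l)<\bar v(l)\le T(l)$. ∎

The last lemma allows the states to depend on the input.

**Lemma 5.** *Let $\boldsymbol\Gamma$ be a finite-valued state sequence with $D(P_{\mathbf W\boldsymbol\Gamma}\|P_{\mathbf W}\times\pi^n)\le\Delta$. Let $S[i]=S(\Gamma[i])\in\{0,\dots,q\}$, and let $u$ be the tail of $S$ under $\pi$. Put $\beta=(q+3)\sqrt{n\Delta/2}$. Then*
$$-\beta-\Delta\le H(\mathbf W^{\mathbf S}|\boldsymbol\Gamma)-nf(u)\le\beta,\qquad\sum_i\mathbb ES[i]\le n\mathbb E_\pi S+\beta.$$

*Proof.* Put $\Delta_i=\mathbb E\,D(P_{\Gamma[i]|\mathbf W,\Gamma[1],\dots,\Gamma[i-1]}\|\pi)$, so that $\sum_i\Delta_i\le\Delta$. Let $\boldsymbol\Gamma'\sim\pi^n$ be independent of everything else. Let $h_i$ be the entropy of the observed prefixes given the states, when the first $i$ states come from $\boldsymbol\Gamma$ and the rest from $\boldsymbol\Gamma'$. Then $h_0=nf(u)$ and $h_n=H(\mathbf W^{\mathbf S}|\boldsymbol\Gamma)$.

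Fix $i$. Let $\Xi$ and $O$ be the states and the prefixes in the other slots. Put $\psi(l)=-\log\mathsf P(W^l[i]\,|\,\Xi,O)$. Then
$$h_{i-1}=H(O|\Xi)+\mathbb E\psi(S(\Gamma'[i])),\qquad h_i=H(O|\Xi)+\mathbb E\psi(S(\Gamma[i]))-\zeta_i.$$
Here $\zeta_i$ is the mean divergence between the laws of $(O,W^l[i])$ given $(\Xi,\Gamma[i])$ and given $\Xi$, evaluated at $l=S(\Gamma[i])$. By data processing,
$$0\le\zeta_i\le I(\mathbf W;\Gamma[i]|\Xi)\le\Delta_i.$$

Given $(\mathbf W,\Xi)$, the function $\psi$ is fixed and takes values in $[0,\psi(q)]$. By the Pinsker and Cauchy–Schwarz inequalities, the two expectations of $\psi$ differ by at most $\|\psi(q)\|_2\sqrt{\Delta_i/2}$.

Since $W[i]$ has at most $2^q$ values, $\mathsf P(\psi(q)>q+x)\le2^{-x}$. Thus $\|\psi(q)\|_2\le q+\sqrt2/\ln2<q+3$. Summing over $i$ and using $\sum_i\sqrt{\Delta_i}\le\sqrt{n\Delta}$ proves the first claim. The second follows from $\mathbb ES[i]-\mathbb E_\pi S\le q\sqrt{\Delta_i/2}$. ∎

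### B. Proof

We use the change of measure of Gu and Effros, as developed by Tyagi and Watanabe [11]. Condition the law of $(m_1,m_2,\mathbf N)$ on correct decoding at both receivers. The new law has divergence $\Delta$ from the original one. All entropies below refer to the new law, and $f_k$ is the function $f$ for the new marginal of $\mathbf X_k$.

The chain rule for divergence gives $H(m_k|m_j,\mathbf N)\ge nR_k-\Delta$. Let $\mathbf I_j=\mathbf X_j^{\mathbf N_{jk}}$ be the interference. Given $\mathbf N$, the output $\mathbf Y_k$ determines $m_k$. Given $(m_k,\mathbf N)$, it is in bijection with $\mathbf I_j$. Therefore
$$\begin{aligned}nR_k-\Delta&\le H(\mathbf Y_k|\mathbf N)-H(\mathbf I_j|m_k,\mathbf N)-I(m_k;m_j|\mathbf N)\\&\le H(\mathbf Y_k|\mathbf N)-H(\mathbf I_j|\mathbf N),\end{aligned}\tag{8}$$
where the last step uses $I(m_k;\mathbf I_j|\mathbf N)\le I(m_k;m_j|\mathbf N)$.

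Apply a cut $K$ in each slot, with i.i.d. randomness that we append to the state. The output is determined by its lowest $K$ positions together with $X_k^{N_{kk}-K}$ and $X_j^{N_{jk}-K}$. Use Lemma 5 for these two prefixes, for the sum of the cuts, and for $\mathbf I_j$. The total error in (8) is at most $4\beta+2\Delta\le n\delta$. Hence
$$r_k:=R_k-\delta\le\widehat G_k(K)\quad\text{for every cut }K.\tag{9}$$
Here $\widehat G_k$ is (1) with each $\mathbb Es_1(S)$ and $\mathbb Es_2(S)$ replaced by $f_1$ and $f_2$ at the tail of $S$. The tails and $\mathbb EK$ refer to the original state law.

Suppose $(r_1,r_2)\notin\mathcal P$. In (3), replace $A_k$ in turn by $G_k(K)$ for each deterministic cut $K\le\min(N_{kk},N_{jk})$. This gives a finite system of affine inequalities in $(\theta_1,\theta_2)$ with no solution in $[0,1]^{2q}$. By linear programming duality, some nonnegative combination of them fails on the whole cube:
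$$w_1r_1+w_2r_2>\max_{s_1,s_2}\sum_k\big[a_kG_k(K_k)+b_kB_k+c_kC_k+d_kD_k\big].\tag{10}$$
The deterministic cuts at receiver $k$ have been merged into one randomized cut $K_k\le\min(N_{kk},N_{jk})$. The weights satisfy
$$w_k=a_k+b_k+c_k+d_k,\qquad w_j=a_k+c_k+a_j+b_j,\tag{11}$$
because each single inequality of (3) does.

The terms of (10) that involve $s_k$ are
$$\begin{aligned}&a_k\mathbb Es_k(N_{kk}-K_k)+c_k\mathbb Es_k(N_{kk}-N_{jk})\\&\quad+a_j\mathbb Es_k(N_{kj}-K_j)+b_j\mathbb Es_k(N_{kj}-N_{jj})-w_j\mathbb Es_k(N_{kj}).\end{aligned}$$
Their tails are ordered as in Lemma 4, and their weights balance by the second identity in (11). Their maximum over $s_k$ is exactly the right side of that lemma.

So the right side of (10) is at least the same combination evaluated with $f_1,f_2$. By (9) and the first identity in (11), that combination is at least $w_1r_1+w_2r_2$. This contradicts (10), so $(r_1,r_2)\in\mathcal P$.

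Finally, $\mathcal P$ is closed and is preserved by decreasing either coordinate. If a rate pair lies outside it, so does $(R_1-\gamma,R_2-\gamma)$ for some $\gamma>0$. Then $\delta>\gamma$, which forces
$$\frac{\Delta}{n}\ge\min\Big\{\frac\gamma4,\ \frac{\gamma^2}{36(q+3)^2}\Big\}.\qquad∎$$

## VI. Concluding Remarks

The region $\mathcal R^*$ is a strong-converse outer bound for every two-user layered erasure interference channel with i.i.d. fading. It is the capacity region in the three cases of Theorem 2. Proposition 2 shows that a general solution needs further constraints. We do not know whether the gap between $\mathcal R^*$ and $\mathcal C$ is bounded independently of $q$ when neither user is flat.

## Appendix A: Proof of Proposition 1

For $0\le\mu\le\omega\le1$, put
$$\Sigma(u)=(1-\omega)\mathbb EN_{11}+\sum_l[\omega u+(1-\omega)L_2-T_2]^+(l).$$
Since $L_2\le T_2$, the bounds defining $\mathcal R_Z$ in [6] can be written as
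$$\begin{aligned}R_1+\omega R_2&\le\Sigma(V_2)+\omega\mathbb E\max(N_{11},N_{21}),\\R_1+\omega R_2&\le\Sigma(M_2)+\omega\mathbb EN_{21}+\omega\textstyle\sum_l\max(M_1,T_1)(l),\\(1+\mu)R_1+\omega R_2&\le\Sigma(M_2)+\omega\mathbb E\max(N_{11},N_{21})+\textstyle\sum_l\max(\mu V_1,\omega T_1)(l),\end{aligned}\tag{12}$$
together with the bounds obtained by exchanging the users.

By (3), the three left sides are at most $(1-\omega)B_1$ plus, respectively,
$$\omega(A_2+D_1),\qquad\omega(C_1+C_2),\qquad(\omega-\mu)(C_1+C_2)+\mu(A_1+D_1+C_2).$$
Use $A_k\le\mathbb Es_k(N_{kk})$, and in the third expression also $C_1\le D_1$. Maximizing over each increment in $[0,1]$ gives (12). Thus $\mathcal R^*\subseteq\mathcal R_Z$.

For the counterexample, take $q=2$ and independent links. Let $N_{11}$ and $N_{12}$ be uniform on $\{0,1\}$, let $N_{21}$ be uniform on $\{0,1,2\}$, and let $N_{22}=2$. Then
$$V_1=T_1=(\tfrac12,0),\quad V_2=(1,1),\quad M_2=(1,\tfrac12),\quad T_2=(\tfrac23,\tfrac13),\quad L_2=(\tfrac12,\tfrac16).$$
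The hypothesis of the conjecture holds, because $T_1=V_1$ and $T_2\le M_2$.

Keep only $l=2$ in $\Sigma(V_2)$ and only $l=1$ in $\Sigma(M_2)$. The right sides of (12) are then seen to be at least $\frac13+\frac32\omega$, $\frac13+\frac32\omega$ and $\frac13+\frac53\omega$. With the users exchanged, they are at least $2$, $2$ and $2+2\mu$. Hence $(\frac13,\frac43)\in\mathcal R_Z$.

On the other hand, with $x=\theta_2(1)$ and $y=\theta_2(2)$, the system (3) implies
$$R_1\le\tfrac12-\tfrac x6-\tfrac y6,\qquad R_1+R_2\le\tfrac76+\tfrac x3+\tfrac{2y}3,\qquad2R_1+R_2\le\tfrac53+\tfrac x3+\tfrac y6.$$
Adding these with weights $6,1,2$ gives $11R_1+3R_2\le\frac{15}2$. The point $(\frac13,\frac43)$ violates this by $\frac16$.

Multiplying all levels by $m$ gives $q=2m$ and repeats each tail entry $m$ times. The argument scales by $m$, and the loss per user is at least $m/84=q/168$. ∎

## Appendix B: Proof of Proposition 2

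Put $p=1/8$. Let $(N_{11},N_{21})$ equal each of $(1,1),(1,2),(3,2),(2,0)$ with probability $p$. Independently, let $(N_{22},N_{12})$ equal $(1,1),(3,3),(1,0),(2,0)$ with probabilities $2p,p,p,3p$. Each pair equals $(0,0)$ otherwise. Then $T_1=p(3,1,1)$, $T_2=p(3,2,0)$ and $M_2=p(4,3,0)$.

The profiles with values $s_1=(\frac12,\frac32,\frac32)$ and $s_2=(\frac12,1,2)$ give
$$(A_1,B_1,C_1,D_1)=p(4,5,4.5,5.5),\qquad(A_2,B_2,C_2,D_2)=p(6,9.5,6,9.5).$$
So $(5p,5.5p)\in\mathcal R^*$. Suppose this pair is achieved by codes with vanishing error. In this appendix we use the original law, under which the inputs are independent.

Put $h=H(\mathbf Y_1|\mathbf N)/n$. Up to $o(1)$, Fano's inequality and the cut argument of Section V give
$$R_1\le h-f_2(T_2),\qquad R_1\le8p-f_2(T_2),\qquad R_2\le5p+f_2(M_2)-f_1(T_1).\tag{13}$$

In the first three listed states of receiver 1, take $K=0$ with probabilities $\tau_1,\tau_2,\tau_3$, and $K=1,1,2$ otherwise. In the other states take $K=0$. This cut gives $h\le g(\tau)$, where
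$$g(\tau)=f_1(u(\tau))+f_2(v(\tau))+p(4-\tau_1-\tau_2-2\tau_3),$$
$$u(\tau)=p(2+\tau_1+\tau_2,\ 1+\tau_3,\ \tau_3),\qquad v(\tau)=p(1+\tau_1+\tau_3,\ \tau_2+\tau_3,\ 0).$$

Let $c=(\frac12,\frac12,\frac12)$. The tail $T_2$ is the midpoint of the ordered tails $v(c)\le M_2$. Adding (13) and using concavity gives
$$h\ge g(c)+\big[p/2+f_1(T_1)-f_1(u(c))\big]-o(1).$$
The bracket is nonnegative by (7). So it tends to zero, $h=g(c)+o(1)$, and $c$ minimizes $g$ up to $o(1)$.

By Lemma 3, $g$ is concave in each coordinate. Its partial derivatives at $c$ therefore tend to zero. Let $\vartheta$ and $\vartheta'$ be the slopes of $f_1$ and $f_2$. At $c$ we obtain
$$\vartheta_1+\vartheta_1'\to1,\qquad\vartheta_1+\vartheta_2'\to1,\qquad\vartheta_2+\vartheta_3+\vartheta_1'+\vartheta_2'\to2.\tag{14}$$

The function $g(x,x,x)$ is also concave, so it is constant up to $o(1)$. Its derivative is thus $o(1)$ on $[\frac14,\frac34]$. As every slope is nonincreasing, $\vartheta_2$ and $\vartheta_3$ vary by $o(1)$ over all tails between $u(c/2)$ and $u(3c/2)$.

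These tails include the second half of the segment from $T_1$ to $u(c)$. On that segment $\vartheta_2-\vartheta_3$ has average $1-o(1)$, because the bracket tends to zero. Hence, at $u(c)$,
$$\vartheta_2\to1,\qquad\vartheta_3\to0.\tag{15}$$

Now take $\tau=c$ and a uniformly random slot, and let $W,Z$ be the two inputs in it. Let $Q$ consist of its index and the states, cuts and revealed prefixes of all other slots. Given $Q$, the vectors $W$ and $Z$ are independent. Moreover $\vartheta_l=H(W_l|W^{l-1},Q)$ and $\vartheta_l'=H(Z_l|Z^{l-1},Q)$. The chain rule refines the cut bound to
$$\begin{aligned}h\le g(c)-\tfrac p2\big[4&-H(W_1\oplus Z_1|Q)-H(W_1\oplus Z_2|Z_1,Q)\\&-H(W_2\oplus Z_1,W_3\oplus Z_2|W_1,Q)\big].\end{aligned}$$
These three entropies must therefore tend to their maxima $1,1,2$.

The pair of conditional laws of $W$ and $Z$ given $Q$ is a random point of a compact set. Pass to a weak limit along a subsequence. For almost every limiting pair of laws, the three entropies equal $1,1,2$. By (15), also $H(W_2,W_3|W_1)=1$.

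The three entropies are bounded above, respectively, by
$$H(W_1)+H(Z_1),\qquad H(W_1)+H(Z_2|Z_1),\qquad1+H(Z_1,Z_2).$$
By (14), these bounds have means $1,1,2$. So they equal $1,1,2$ almost surely.

A sum of two independent bits is uniform only if one of them is uniform. Hence $H(W_1)\in\{0,1\}$, and the first two equalities give $H(Z_1,Z_2)\in\{0,2\}$. The third gives $H(Z_1,Z_2)=1$, a contradiction. ∎
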